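# A Speed Limit for Noise-Tolerant Tuners with Few Integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, in the limit of large $n$, the best worst-case compromise between transient and steady-state error for a tuner that estimates $n$ parameters with $o(n^2)$ integrators. The tuner may be nonlinear and time-varying, but must be deterministic and continuous in its data. The regressor is known only to have a Gram matrix between $\alpha I$ and $\beta I$ on each of a fixed sequence of time windows. Disturbances have bounded energy or, for linear tuners, are white. The optimum obeys a scalar Riccati equation with a capped gain, and a sampled gradient algorithm attains it. We also show that a tuner which forgets initial errors and past noise faster than $(\beta-\alpha)/(\beta+\alpha)$ per window, with noise gain $\Gamma$, needs at least a constant times $n^2/\Gamma^2$ integrators.

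## 1. Parameter Adjustment and Its Cost

A recursive estimator receives a regressor $x(t)\in\mathbb R^n$ and a measurement

$$y=x^\top p+w, \tag{1}$$

and must produce an estimate $\hat p$ of $p$ in spite of the noise $w$. The gradient, or velocity, tuner does this with $n$ integrators. Least squares uses $n(n+3)/2$, and is not slowed down when $x$ excites some directions far more than others.

Pait and Atkinson [1] proposed an accelerating tuner with $2n$ integrators. They conjectured that it reconciles transient and steady-state performance better than the velocity tuner does, and asked how its convergence depends on persistent excitation. A similar hope motivates recent work on high-order tuners [2]. The underlying question is how much of the performance of least squares *any* tuner can obtain without carrying a matrix.

Divide time into windows $[k,k+1)$. Given numbers $0<\alpha_k<\beta_k$, call $x$ *admissible* if

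$$\alpha_k I\le H_k:=\int_k^{k+1}xx^\top\le\beta_k I,\qquad k=0,1,\dots \tag{2}$$

On window $k$ the parameter equals $p_k$, where $p_0=\sqrt{s_0}\,v_0$ and $p_{k+1}=p_k+\sigma_v v_{k+1}$. Here $s_0>0$ and $\sigma_v\ge0$, so constant parameters correspond to $\sigma_v=0$. Put $q_k=\hat p(k)-p_k$, fix $\sigma_w>0$, and measure performance by

$$J_K=\sup\Big\{|q_K|^2:\ x\text{ admissible},\ \ \sum_{k=0}^K|v_k|^2+\sigma_w^{-2}\int_0^Kw^2\le1\Big\}. \tag{3}$$

Suppose that $\hat p$ is linear in $y$. For each $x$ the supremum over the disturbances is then a squared operator norm. It equals the largest eigenvalue of $\mathbb E\,q_Kq_K^\top$ when $w$ is white with intensity $\sigma_w^2$ and the $v_k$ are independent standard Gaussian vectors. Thus $J_KI$ is the best scalar covariance bound valid for all admissible regressors, the kind of bound sought in [1].

For least squares, in its Kalman filter form, the worst case is $H_k=\alpha_kI$. Hence $J_K=\ell_K$, where

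$$\ell_0=s_0,\qquad \ell_{k+1}=\frac{\sigma_w^2\ell_k}{\sigma_w^2+\alpha_k\ell_k}+\sigma_v^2 .$$

Now consider the *sampled velocity tuner*, known in adaptive filtering as block LMS [3]:

$$\hat p(k+1)=\hat p(k)+\gamma_k\int_k^{k+1}x\,\big(y-x^\top\hat p(k)\big),\qquad \hat p(0)=0. \tag{4}$$

It uses $2n$ integrators. Dropping the index $k$, if the covariance of $q_k$ is at most $sI$, then that of $q_{k+1}$ is at most $\phi(H)+\sigma_v^2I$, where

$$\phi(h)=s(1-\gamma h)^2+\sigma_w^2\gamma^2h .$$

This function is convex in $h$, so only $h=\alpha$ and $h=\beta$ matter, and

$$\phi(\beta)-\phi(\alpha)=\gamma(\beta-\alpha)\big[\gamma\big(\sigma_w^2+(\alpha+\beta)s\big)-2s\big].$$

While the bracket is negative, the larger value is $\phi(\alpha)$, which is least at $\gamma=s/(\sigma_w^2+\alpha s)$. Once the bracket is positive, the larger value is $\phi(\beta)$, which by then increases with $\gamma$. The best gain therefore gives $J_K\le s_K$, where

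$$\boxed{\begin{aligned}\gamma_k&=\min\Big\{\frac{s_k}{\sigma_w^2+\alpha_ks_k},\ \frac{2s_k}{\sigma_w^2+(\alpha_k+\beta_k)s_k}\Big\},\\ s_{k+1}&=(1-\alpha_k\gamma_k)^2s_k+\sigma_w^2\alpha_k\gamma_k^2+\sigma_v^2 .\end{aligned}} \tag{5}$$

Without the second entry of the minimum, (5) is the recursion for $\ell_k$. We shall see that, for large $n$, no continuous tuner of subquadratic order can avoid the loss caused by this cap.

The results are stated in §2. In §3 we show how to conceal a direction from a tuner, and §4 and §5 use this to bound the transient and the covariance. Some comparisons and concluding remarks follow.

## 2. The Speed Limit

A *tuner with $N$ integrators* is a deterministic system with state $z(t)\in\mathbb R^N$, a fixed initial state, and the following properties.

- For $t<t'$, the state $z(t')$ is determined by $t$, $t'$, $z(t)$, and the data $(x,y)$ on $[t,t']$.
- For fixed $z(t)$, the state $z(t')$ is defined for all smooth data, and is continuous on each finite-dimensional linear space of such data.
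- The estimate $\hat p(k)$ is an arbitrary function of $k$ and $z(k)$.

This includes differential equations $\dot z=f(t,z,x,y)$ with $f$ locally Lipschitz and no finite escape. They may use derivatives of the data, and may be reset by continuous maps at prescribed times. The accelerating tuner is included for every choice of its gain matrices. No limit is placed on gains or on the precision of the state. Some continuity is indispensable, because otherwise one real number could hold the digits of a whole matrix.

We assume $N\ge n$ throughout, adding idle integrators if necessary.

**Theorem 1.** *Fix $K$, $\epsilon>0$, and the numbers $\alpha_k,\beta_k,s_0,\sigma_v,\sigma_w$. There is $c>0$, independent of $n$, such that every tuner with $n\le N\le cn^2$ integrators has*

$$\boxed{J_K\ge(1-\epsilon)\,s_K .}$$

*If $\alpha_k$ and $\beta_k$ do not depend on $k$, then $c$ can be taken independent of $K$.*

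Since (4) achieves $J_K\le s_K$, the least value of $J_K$ attainable with $N$ integrators tends to $s_K$ whenever $n\to\infty$ and $2n\le N=o(n^2)$.

The second result concerns a single trajectory over infinite time, with $n$ fixed. Write $\|w\|_k^2=\int_k^{k+1}w^2$.

**Theorem 2.** *Let $\alpha_k=\alpha$ and $\beta_k=\beta$, and let $0<\theta<\rho:=(\beta-\alpha)/(\beta+\alpha)$. There are $c,C>0$, depending only on $\alpha,\beta,\theta$, with the following property. For every tuner with $n\le N\le cn^2$ integrators there are a constant parameter with $|p|\le2$, a smooth admissible regressor, and a noise such that*

$$\|w\|_k\le C\,\frac{\sqrt N}{n}\,\theta^k\qquad\text{and}\qquad|q_k|\ge\tfrac12\theta^k\qquad\text{for all }k\ge0.$$

**Corollary.** *With $\alpha,\beta,\rho$ as in Theorem 2, suppose that a tuner with $N\ge n$ integrators satisfies*

$$|q_k|\le M\lambda^k|p|+\Gamma\sum_{j<k}\lambda^{k-1-j}\|w\|_j \tag{6}$$

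*for all $k$, all constant $p$, all admissible $x$, and all $w$. If $0\le\lambda<\rho$, then*

$$\boxed{N\,\Gamma^2\ge c'\,n^2,}$$

*where $c'>0$ depends only on $\alpha,\beta,\lambda$.*

The overshoot $M$ may depend on $n$ in any way. The threshold $\rho$ is exact: with $\gamma=2/(\alpha+\beta)$, tuner (4) satisfies (6) with $\lambda=\rho$ and $\Gamma=\gamma\sqrt\beta$. The order $n^2$ is also exact: least squares restarted in each window satisfies (6) with $\lambda=0$ and $\Gamma=\alpha^{-1/2}$.

## 3. Concealing a Direction

A *pulse* of amplitude $\xi\in\mathbb R^n$ is a regressor $\chi(t)\xi$, where $\chi$ is smooth, supported inside a given time slot, and has $\int\chi^2=1$. Consider a train of $n$ pulses in disjoint slots whose amplitudes are the columns of a symmetric matrix $X$. Its Gram matrix is $X^2$.

We shall build trains that excite every direction except one, while leaving the tuner in a state that does not reveal which.

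**Lemma 1.** *Let $0<\delta\le1/16$ and $n\le N\le10^{-4}\delta^3n^2$. Fix a tuner with $N$ integrators, a time interval, a starting state $z$, a vector $b\in\mathbb R^n$, and $\mu>0$. There are a state $z'$ and an open subset $U$ of the unit sphere, of normalized measure at least $1/2$, with the following property. For each $u\in U$, some pulse train $x$, accompanied by $y=x^\top b$, drives the tuner from $z$ to $z'$ and has Gram matrix $\mu\Phi$, where*

$$\|\Phi-(I-uu^\top)\|<4\delta,\qquad u^\top\Phi u<\frac{2000\,N}{\delta n^2}. \tag{7}$$

Here $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ will denote the Frobenius norm. The proof occupies the rest of this section and uses three published results.

- *Gromov's Gaussian waist theorem* ([4]; [5, Theorem 1.1]). Let $F:\mathbb R^d\to\mathbb R^N$ be continuous, with $N\le d$. Some fiber $\mathcal F=F^{-1}(z)$ satisfies $\mathbb P\{\operatorname{dist}(G,\mathcal F)\le r\}\ge\mathbb P\{|g|\le r\}$ for all $r>0$, where $G$ and $g$ are standard Gaussian in $\mathbb R^d$ and $\mathbb R^N$. In particular $\mathbb E\operatorname{dist}(G,\mathcal F)^2\le N$.
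- *The least singular value* [6, Theorem II.13]. A standard Gaussian $n\times m$ matrix with $m\le n$ has $\sigma_{\min}<\sqrt n-\sqrt m-t$ with probability at most $e^{-t^2/2}$.
- *The matrix Hoeffding inequality* [7, Theorem 1.3]. The average of $L$ independent, centered, symmetric $n\times n$ matrices of norm at most one has norm at least $\delta$ with probability at most $2ne^{-L\delta^2/8}$.

**One block:** Put $m=\lfloor\delta n\rfloor$ and $L=\lceil8\delta^{-2}\log(12n)\rceil$. The hypotheses give $m\ge\delta n/2$ and $N\le nm$. Divide the interval into $L$ blocks of $2n$ slots each.

For $G\in\mathbb R^{n\times m}$, obtain $\Pi(G)$ from $2G/\sqrt n$ by lowering to one all singular values that exceed one. Set

$$X(G)=I-\Pi(G)\Pi(G)^\top .$$

Lowering singular values in this way is the Frobenius projection onto the convex unit ball of $\|\cdot\|$. Therefore $0\le X\le I$, and $X$ is $(4/\sqrt n)$-Lipschitz in the Frobenius norm.

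In the first $n$ slots of a block, apply the columns of $\sqrt{\mu/L}\,X(G)$, with $y=x^\top b$. The resulting state is a continuous function of $G$. Let $\mathcal F$ be the fiber supplied by the waist theorem. Take $G$ standard Gaussian, let $G'$ be a measurably chosen nearest point of the closed set $\mathcal F$, and put $Y=X(G')$. *Every value of $Y$ leads to the same state.*

Let $P$ be the orthogonal projector onto the range of $G$. We have $X(G)=I-P$ unless $\sigma_{\min}(G)<\sqrt n/2$, an event of probability at most $e^{-n/32}$. Hence

$$\mathbb E\|X(G)-(I-P)\|_F^2\le ne^{-n/32}\le16\le16N/n .$$

The waist theorem gives $\mathbb E\|Y-X(G)\|_F^2\le16N/n$. Define $D=(I-P)-Y^2$, a difference of squares of two contractions. Then

$$\mathbb E\|Y-(I-P)\|_F^2\le\frac{64N}{n},\qquad \mathbb E\|D\|_F^2\le\frac{256N}{n}. \tag{8}$$

**Dependence on the direction:** Given $G$, draw $u$ uniformly from the unit sphere of its range. Then $u$ is uniform on the sphere of $\mathbb R^n$. Since $(I-P)u=0$ and $\mathbb E[uu^\top|G]=P/m$, inequality (8) and rotational symmetry give

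$$\mathbb E|Yu|^2\le\frac{64N}{nm},\qquad \mathbb E[I-P\,|\,u]=\Big(1-\frac{m-1}{n-1}\Big)(I-uu^\top). \tag{9}$$

We next show that the conditional mean of $D$ hardly depends on $u$. Define $\mathcal Tf=\mathbb E[f(G)|u]$ for square-integrable $f$, and let $u'$ be a second, conditionally independent draw from the range of $G$. Then $\mathcal T\mathcal T^*\varphi=\mathbb E[\varphi(u')|u]$.

The law of $(u,u')$ is rotation invariant. By the Funk–Hecke formula [8], $\mathcal T\mathcal T^*$ multiplies spherical harmonics of degree $j$ by $\mathbb E\,C_j(u^\top u')$, where $C_j$ is the Gegenbauer polynomial normalized by $C_j(1)=1$. For $j=1$ this factor is zero. For $j\ge2$ we use Laplace's representation [8],

$$C_j(t)=\mathbb E\big(t+i\tau\sqrt{1-t^2}\big)^j,$$

in which $\tau$ is one coordinate of a uniform unit vector in $\mathbb R^{n-1}$. The quantity in parentheses has modulus at most one, so $|C_j(t)|\le t^2+1/(n-1)$. As $\mathbb E(u^\top u')^2=1/m$, every factor with $j\ge1$ is at most $2/m$.

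Thus $\mathcal T$ has squared norm at most $2/m$ on functions of mean zero. Apply this to each entry of $D-\bar D$, where $\bar D=\mathbb ED$. With $\Delta(u)=\|\mathbb E[D|u]-\bar D\|_F$, we obtain

$$\mathbb E\,\Delta^2\le\frac{512N}{nm}. \tag{10}$$

**Repairing the mean:** The fiber may leave some fixed directions poorly excited. We compensate with the positive part $B=(\bar D-\delta I)_+$.

Since $\bar D=(1-m/n)I-\mathbb EY^2\ge-\delta I$, we have $\|B-\bar D\|\le\delta$. Since $(t-\delta)_+\le t^2/(4\delta)$ for every real $t$,

$$\mathbb E\,u^\top Bu=\frac{\operatorname{tr}B}{n}\le\frac{\|\bar D\|_F^2}{4\delta n}\le\frac{64N}{nm}.$$

In the remaining $n$ slots, apply the columns of $\sqrt{\mu/L}\,B^{1/2}$, again with $y=x^\top b$. The matrix $B$ is not random, so neither is the state at the end of the block. The block has Gram matrix $(\mu/L)Z$, where $Z=Y^2+B=(I-P)-D+B$. By (9),

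$$\big\|\mathbb E[Z|u]-(I-uu^\top)\big\|\le2\delta+\Delta(u),\qquad \mathbb E\,u^\top Zu\le\frac{128N}{nm}. \tag{11}$$

**Many blocks:** Repeat the construction $L$ times, starting each block from the state in which the previous one ends. Let $z'$ be the final state.

Draw one uniform $u$. Then draw the matrices $G$ of the $L$ blocks independently from their conditional law given $u$. Each block satisfies (10) and (11), and $\Phi$ is the average of the matrices $Z$. Each of the following events has probability at most $1/6$:

- $\|\Phi-\mathbb E[\Phi|u]\|\ge\delta$, by Hoeffding's inequality applied conditionally on $u$, because $0\le Y^2\le I$;
- the average of the $\Delta(u)$ is at least $\delta$, by (10) and Markov's inequality;
- $u^\top\Phi u\ge768N/(nm)$, by (11) and Markov's inequality.

Outside these events (7) holds. Let $U$ be the set of all unit vectors $u$ for which some train leading to $z'$ satisfies (7). It is a union of open sets, and its measure is at least $1/2$. This proves Lemma 1. ∎

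## 4. Transient Analysis

We describe the desired sequence of events in an auxiliary space, and then realize it against a given tuner. Let $f_0,f_1,\dots$ be the standard basis of $\ell^2$.

A *script*, finite or infinite, assigns a vector $\bar p_k\in\ell^2$ to each time $k$. To each window it assigns weights $\mu_k>0$ and $\nu_k\ge0$, and a vector $u_k$ of length one or zero. Let $b_k$ be the projection of $\bar p_k$ on $\operatorname{span}(f_0,\dots,f_{k-1})$, and write

$$d_k=\bar p_k-b_k,\qquad a_k=d_k/|d_k|,\qquad V_k=\operatorname{span}(f_k,a_{k+1}).$$

We require that

$$d_k\ne0,\qquad \bar p_{k+1}-\bar p_k\in\mathbb Ra_{k+1},\qquad u_k\in V_k,\qquad |f_i^\top a_k|\le A\theta^{i-k}\quad(i\ge k),$$

for some constants $A$ and $0<\theta<1$. It follows that $d_k\in V_k$, and that $\bar p_k-b_{k+1}$ is the component of $d_k$ along $a_{k+1}$. The intended Gram operator is

$$\bar H_k=\mu_k(I-u_ku_k^\top)+\nu_kf_kf_k^\top .$$

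In the next lemma, implied constants depend only on $A$, $\theta$, and $\sup_k(\mu_k+\nu_k)$.

**Lemma 2.** *Let $\delta,n,N$ be as in Lemma 1. For every script and every tuner with $N$ integrators, there are smooth data and a linear map $\Lambda$ into $\mathbb R^n$ such that, with $p_k=\Lambda\bar p_k$ and $w=y-x^\top p_k$:*

*(a) $|\Lambda a|=(1+O(\delta))|a|$ for all $a\in V_k$.*

*(b) Each eigenvalue of $H_k$ is within $O(\delta)$ of the spectrum of $\bar H_k$.*

*(c) $\|w\|_k^2=\mu_k\,d_k^\top(I-u_ku_k^\top)d_k+O(\delta)|d_k|^2$. If $u_k=a_k$, then also $\|w\|_k^2=O\big(N/(\delta n^2)\big)|d_k|^2$.*

*(d) $|q_k|\ge(1-O(\delta))|d_k|$.*

To prove this we choose vectors $e_0,e_1,\dots\in\mathbb R^n$ in turn, and set $\Lambda a=\sum_i(f_i^\top a)e_i$. The hypotheses imply $n^{-1/2}\le\delta$ and $1/n\le N/n^2$.

**The data in a window:** Suppose $e_0,\dots,e_{k-1}$ and $z(k)$ have been fixed, so that $\Lambda b_k$ and $\hat p(k)$ are known.

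Apply Lemma 1 to the first half of the window, with $b=\Lambda b_k$ and $\mu=\mu_k$. This fixes the state at mid-window and supplies a set $U_k$. We postpone the choice of the train, since it does not affect that state. If $u_k=0$, use instead a fixed train with $\Phi=I$ and $y=x^\top\Lambda b_k$.

Next choose $e_k$ as described below. In the second half of the window, apply one pulse of amplitude $\sqrt{\nu_k}\,e_k$, with $y=x^\top\Lambda b_{k+1}$. This fixes $z(k+1)$.

**Choosing the vectors:** A *test* is a pair consisting of a $1$-Lipschitz function $F$ on $\mathbb R^n$ and a unit vector $a\in\ell^2$. Just before choosing $e_k$, we introduce the following tests:

| Function $F(v)$ | Vector $a$ |
|---|---|
| $\lvert v\rvert$ | each of $f_k$, $\ a_{k+1}$, $\ (f_k+a_{k+1})/\sqrt2$ |
| $\operatorname{dist}(v,U_k)$ | $u_k$, if it is not zero |
| $\big\lvert v-(\hat p(k)-\Lambda b_k)/\lvert d_k\rvert\big\rvert$ | $a_k$ |

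Tests that refer to windows beyond the end of a finite script are omitted. A vector introduced at time $j$ has coordinates $a^i=0$ for $i<j$, and $|a^i|\le A'\theta^{i-j}$ otherwise, where $A'=1+A/\theta$.

Let $\zeta$ be a centered Gaussian vector in $\mathbb R^n$ with covariance $I/n$. We claim that the $e_k$ can be chosen so that all tests satisfy

$$F(\Lambda a)=\mathbb EF(\zeta)+O(n^{-1/2}). \tag{12}$$

For a test introduced at time $j$, and for $k\ge j$, put

$$\bar F_k=\mathbb E\,F\Big(\sum_{i<k}a^ie_i+\Big(\sum_{i\ge k}(a^i)^2\Big)^{1/2}\zeta\Big).$$

Then $\bar F_j=\mathbb EF(\zeta)$. Suppose $e_k$ were drawn with the law of $\zeta$. The quantity $\bar F_{k+1}$ would have mean $\bar F_k$. It is an $|a^k|$-Lipschitz function of $e_k$, so by the Gaussian Poincaré inequality its variance would be at most $(a^k)^2/n$.

At most five tests are introduced at each time. Summing over those introduced so far, we can therefore choose $e_k$ with

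$$\sum_{\text{tests}}\theta^{-(k-j)}\big(\bar F_{k+1}-\bar F_k\big)^2\le\frac{5A'^2}{(1-\theta)n}.$$

Each increment is then $O(\theta^{(k-j)/2}n^{-1/2})$, so the increments of any one test add up to $O(n^{-1/2})$. The tests at $f_k$ show that the $e_k$ are uniformly bounded. Hence the series defining $\Lambda a$ converges, and $\bar F_k\to F(\Lambda a)$. This proves (12).

**Reading the tests:** We have $\mathbb E(|\zeta|-1)^2\le\mathbb E(|\zeta|^2-1)^2=2/n$. By (12) and polarization, the restriction of $\Lambda$ to $V_k$ is within $O(n^{-1/2})$ of a linear isometry $Q_k$. This gives (a).

Symmetry of $\zeta$ and the triangle inequality give $\mathbb E|\zeta-v|\ge\mathbb E|\zeta|$ for every fixed $v$. The last test therefore gives (d).

Now let $F=\operatorname{dist}(\cdot,U_k)$. On the event $\zeta/|\zeta|\in U_k$, which has probability at least $1/2$, we have $F(\zeta)\le\big||\zeta|-1\big|$. Also $\operatorname{Var}F(\zeta)\le1/n$. Consequently

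$$\tfrac12\big(\mathbb EF(\zeta)\big)^2\le2\,\mathbb E(|\zeta|-1)^2+2\operatorname{Var}F(\zeta)\le6/n .$$

By (12), some $u\in U_k$ lies within $O(n^{-1/2})$ of $\Lambda u_k$. We now make the postponed choice, using the train that Lemma 1 provides for this $u$. Its Gram matrix $\mu_k\Phi_k$ satisfies

$$\big\|\Phi_k-I+(Q_ku_k)(Q_ku_k)^\top\big\|=O(\delta),\qquad (\Lambda u_k)^\top\Phi_k\,\Lambda u_k=O\Big(\frac{N}{\delta n^2}\Big). \tag{13}$$

Both estimates are trivial when $u_k=0$. Since $H_k=\mu_k\Phi_k+\nu_ke_ke_k^\top$, we obtain (b). Finally,

$$\|w\|_k^2=\mu_k(\Lambda d_k)^\top\Phi_k\,\Lambda d_k+\nu_k\big(e_k^\top\Lambda(\bar p_k-b_{k+1})\big)^2 .$$

The last term is $O(|d_k|^2/n)$, because $f_k\perp a_{k+1}$. Together with (13), this gives (c) and proves Lemma 2. ∎

**Proof of Theorem 2:** Use the script

$$\bar p_k=\sqrt{1-\theta^2}\,\sum_{i\ge0}\theta^if_i,\qquad u_k=a_k,\qquad \mu_k=\nu_k=\mu:=\frac{\alpha+\beta}{2}.$$

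The parameter is constant, $|d_k|=\theta^k$, and $f_k^\top a_k=\sqrt{1-\theta^2}$. The nonzero eigenvalues of $f_kf_k^\top-a_ka_k^\top$ are therefore $\pm\theta$. So the spectrum of $\bar H_k$ consists of $\mu$ and $\mu(1\pm\theta)$, which lie strictly between $\alpha=\mu(1-\rho)$ and $\beta=\mu(1+\rho)$.

Choose $\delta$ small, depending only on $\alpha,\beta,\theta$, and put $c=10^{-4}\delta^3$. Then (a) gives $|p|\le2$, (b) gives admissibility, (c) gives the noise bound, and (d) gives $|q_k|\ge\theta^k/2$. ∎

**Proof of the Corollary:** Take $\theta=(\lambda+\rho)/2$. If $N\le cn^2$, then Theorem 2 and (6) give

$$\tfrac12\theta^k\le2M\lambda^k+\Gamma\,\frac{C\sqrt N}{n}\,\frac{\theta^k}{\theta-\lambda}.$$

Dividing by $\theta^k$ and letting $k\to\infty$ yields $\Gamma\sqrt N\ge(\theta-\lambda)n/(2C)$.

If $N>cn^2$, it suffices to bound $\Gamma$ from below. Take $H_k=\alpha I$ and $y=0$. These data are explained by either of two opposite unit vectors $\pm p$, with $\|w\|_j=\sqrt\alpha$. At each time one of the two has $|q_k|\ge1$, so (6) forces $\Gamma\ge(1-\lambda)/\sqrt\alpha$. ∎

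## 5. Covariance Analysis

For Theorem 1 we need a script that spends its disturbance energy as efficiently as possible.

Put $r_k=s_{k+1}-\sigma_v^2$, which is positive. Call window $k$ *capped* if $(\beta_k-\alpha_k)s_k>\sigma_w^2$, that is, if the second entry in (5) is strictly the smaller. On a capped window $\alpha_k\gamma_k<1<\beta_k\gamma_k<2$ and $\phi(\alpha_k)=\phi(\beta_k)=r_k$. On the other windows $\beta_k\gamma_k\le1$. In both cases, substitution in (5) gives

$$r_k=s_k(1-\gamma_kh_k),\qquad h_k:=\alpha_k\max\{1,\beta_k\gamma_k\}. \tag{14}$$

**The parameters:** We work backwards from a nonzero multiple $\psi_K$ of $f_K$. Suppose $\psi_{k+1}$ is a nonzero vector in $\operatorname{span}(f_{k+1},\dots,f_K)$. On the plane $V_k=\operatorname{span}(f_k,\psi_{k+1})$, choose a symmetric operator $W_k$ with

$$\psi_{k+1}^\top W_k\psi_{k+1}=h_k|\psi_{k+1}|^2 .$$

On an uncapped window take $W_k=\alpha_kI$. On a capped window take $W_k$ with eigenvalues $\alpha_k$ and $\beta_k$, which is possible because $\alpha_k<h_k<\beta_k$. Either way,

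$$s_k(I-\gamma_kW_k)^2+\sigma_w^2\gamma_k^2W_k=r_kI\quad\text{on }V_k. \tag{15}$$

Define

$$\psi_k=(I-\gamma_kW_k)\psi_{k+1},\qquad g_k=s_k\psi_k-r_k\psi_{k+1}.$$

By (14), $g_k\perp\psi_{k+1}$. Thus $g_k$ is a multiple of $f_k$, and $\psi_k\ne0$. Set

$$\bar p_k=\sum_{j<k}g_j+s_k\psi_k .$$

Then $d_k=s_k\psi_k$ and $\bar p_{k+1}-\bar p_k=\sigma_v^2\psi_{k+1}$, as a script requires. The decay condition holds with $\theta=1/2$ and $A=2^K$.

**The regressors:** On an uncapped window take $u_k=0$, $\nu_k=0$, and $\mu_k=\alpha_k$.

On a capped window put $\tilde d=d_k-\sigma_w^2\gamma_k\psi_{k+1}$. Applying (15) to $\psi_{k+1}$ gives

$$\gamma_kW_k\tilde d=g_k .$$

This vector is not zero, because $\psi_{k+1}$ is not an eigenvector of $W_k$. Hence $\xi=W_k\tilde d/(\tilde d^\top W_k\tilde d)^{1/2}$ is a multiple of $f_k$.

The operator $W_k-\xi\xi^\top$ annihilates $\tilde d$. On $V_k$ it therefore equals $\mu_k(I-u_ku_k^\top)$ for some $\mu_k$, where $u_k=\tilde d/|\tilde d|$. Eigenvalue interlacing gives $\alpha_k\le\mu_k\le\beta_k$. With $\nu_k=|\xi|^2$, the operator $\bar H_k$ equals $W_k$ on $V_k$ and $\mu_kI$ on its orthogonal complement.

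On every window, then, the spectrum of $\bar H_k$ lies in $[\alpha_k,\beta_k]$.

**The energy:** On every window,

$$\mu_k\,d_k^\top(I-u_ku_k^\top)d_k=\sigma_w^4\gamma_k^2\,\psi_{k+1}^\top W_k\psi_{k+1}.$$

On an uncapped window this holds because $d_k=\sigma_w^2\gamma_k\psi_{k+1}$. On a capped window it holds because $W_k-\xi\xi^\top$ annihilates $\tilde d$ and $\xi\perp\psi_{k+1}$.

Apply Lemma 2, with $v_0=\sqrt{s_0}\,\Lambda\psi_0$ and $v_{k+1}=\sigma_v\Lambda\psi_{k+1}$. By (a) and (c), the energy in (3) differs by $O(\delta)$ from

$$s_0|\psi_0|^2+\sum_{k<K}\Big(\sigma_w^2\gamma_k^2\,\psi_{k+1}^\top W_k\psi_{k+1}+\sigma_v^2|\psi_{k+1}|^2\Big).$$

By (15), the $k$th summand is $s_{k+1}|\psi_{k+1}|^2-s_k|\psi_k|^2$, so the sum telescopes. Using (d) as well, we get

$$\text{energy}=s_K|\psi_K|^2+O(\delta),\qquad |q_K|^2\ge(1-O(\delta))\,s_K^2|\psi_K|^2. \tag{16}$$

The implied constants depend on the script and on $\sigma_w$, but not on $n$ or the tuner.

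**Proof of Theorem 1:** We may assume $\epsilon<1$. Recursion (5) is continuous in its coefficients. We can therefore choose $\alpha_k<\alpha_k'<\beta_k'<\beta_k$ so that the corresponding value $s_K'$ is at least $(1-\epsilon/3)s_K$.

Build the script above from the primed bounds, with $s_K'|\psi_K|^2=1-\epsilon/3$. For small $\delta$, part (b) of Lemma 2 makes the regressor admissible for the original bounds. By (16), the energy is then at most one and $|q_K|^2\ge(1-\epsilon)s_K$. Take $c=10^{-4}\delta^3$.

It remains to remove the dependence of $c$ on $K$ when the bounds are constant. By the minimax derivation of (5), $s_{k+1}$ is a nondecreasing function of $s_k$. By (14), the decrement $s_k-r_k$ increases continuously and strictly from $0$ to $\infty$ with $s_k$. So from any positive start, $s_k$ converges monotonically to the unique value $s_\infty$ at which the decrement equals $\sigma_v^2$.

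Suppose $\sigma_v>0$. Choose $K_0$ so that the recursions started at $s_0$ and at $\sigma_v^2$ are both as close to $s_\infty$ as desired from step $K_0$ on. For $K>K_0$, keep the parameter and the noise at zero before time $K-K_0$, with any admissible regressor. Then apply the result already proved to the last $K_0$ windows, with $\sigma_v^2$ in place of $s_0$. Only the finitely many horizons up to $K_0$ are involved, so one $c$ serves for all $K$.

Suppose $\sigma_v=0$. Then $s_k\to0$, and eventually $1/s_{k+1}=1/s_k+\alpha/\sigma_w^2$. Hence $\ell_K/s_K\to1$. Every tuner has $J_K\ge\ell_K$: take $H_k=\alpha I$, $y=0$, and two opposite parameters of squared length $\ell_K$. Again only finitely many horizons remain. ∎

## 6. Comparisons

**Tracking:** Let the bounds be constant and $\sigma_v>0$. In the limit of large $n$, the best steady-state value of (3) with $o(n^2)$ integrators is $s_\infty$, against $\ell_\infty$ for the Kalman filter. By (14), the two coincide exactly when

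$$\frac{\sigma_v^2}{\sigma_w^2}\le\frac{\alpha}{\beta(\beta-\alpha)} .$$

For drift this slow, the covariance matrix brings no worst-case benefit. As $\sigma_v/\sigma_w\to\infty$, the gain tends to $2/(\alpha+\beta)$ and

$$\frac{s_\infty}{\ell_\infty}\to\frac{(\alpha+\beta)^2}{4\alpha\beta}.$$

For $\beta=100\alpha$ this is a factor of about $25$, and no tuner of subquadratic order covered by §2 reduces it.

**Weak excitation:** Let $\sigma_v=0$, and let the bounds vary. The gain $\gamma_k$ lies between $s_k/(\sigma_w^2+\beta_ks_k)$ and twice that number. So (14) gives

$$\frac{\alpha_ks_k}{\sigma_w^2+\beta_ks_k}\le1-\frac{s_{k+1}}{s_k}\le\frac{4\alpha_ks_k}{\sigma_w^2+\beta_ks_k}.$$

The sequence $s_k$ is positive and decreasing, so it tends to zero if and only if

$$\sum_k\frac{\alpha_k}{1+\beta_k}=\infty. \tag{17}$$

By Theorem 1, condition (17) is necessary and sufficient for the existence of tuners with $o(n^2)$ integrators whose $J_K$ tends to zero uniformly in $n$.

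Least squares needs only $\sum\alpha_k=\infty$. The unsampled gradient flow with constant gain and no noise converges for all admissible regressors exactly when $\sum\alpha_k/(1+\beta_k^2)=\infty$ [9]. Condition (17) lies strictly between the two.

**Sliding windows:** Persistent excitation is often required on every interval of a given length. Suppose $\beta>3\alpha$. A regressor that satisfies (2) with bounds $\alpha$ and $\beta/3$ has a Gram matrix between $\alpha I$ and $\beta I$ on every interval of length two.

Theorem 2 and its Corollary therefore hold for the sliding definition, with the contraction factor

$$\Big(\frac{\beta-3\alpha}{\beta+3\alpha}\Big)^2\ge1-\frac{12\alpha}{\beta}$$

per excitation period. Tuner (4), sampled once per period, achieves $\rho\le1-\alpha/\beta$. With $o(n^2)$ integrators and bounded noise gain, the best time constant is thus of order $\beta/\alpha$ periods. The reduction to order $\sqrt{\beta/\alpha}$ that momentum provides for a fixed quadratic is not available. We do not claim that (5) is exact for sliding windows.

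## 7. Concluding Remarks

Compromises between speed and noise for fixed families of momentum algorithms are studied in [10, 11]. The $H^\infty$ optimality of LMS [12] concerns prediction errors and does not involve the order of the tuner. Revealing one orthogonal direction at a time, as our scripts do, is a classical device of oracle complexity [13]. A related optimality theorem for gradient descent in an oracle model appears in [14]. A tuner sees the whole regressor rather than an oracle's answer, and Lemma 1 is what bridges that difference.

Dagan, Kur, and Shamir [15] showed that finding an approximate null vector of a data stream takes quadratic memory, and Lemma 1 builds on that idea. Other memory bounds for regression and optimization include [16, 17, 18]. These results count bits, so they do not apply to integrators of unlimited precision. Andersson and Yehudayoff [19] bound the number of continuous registers needed for exact convolution, using the Borsuk–Ulam theorem to find two inputs with the same state. Here one state has to remain compatible with half of all directions, which is why we use the waist theorem.

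As for the conjecture in [1], the conclusion is negative in a specific sense. For large $n$, and in the worst case over (2), no choice of gains lets the accelerating tuner improve on the sampled velocity tuner by a fixed factor. It may still improve on the unsampled one, or do better on particular regressors. Shift structure, for instance, permits least squares of linear order [20], so such structure is essential to fast algorithms.

The proofs apply unchanged in discrete time, with each pulse read as one sample, provided the windows contain at least $2Ln+1=O(n\log n)$ samples. They do not cover exactly noise-free data, or the average performance of nonlinear tuners under random noise. Our constant $c$ deteriorates as $\beta/\alpha$ grows, and the best performance for a given positive ratio $N/n^2$ is not determined here.
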